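# Monotone Characteristic Function Tails and the Optimal Rate of Estimation for Light-Tailed Probability Densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Densities whose characteristic function satisfies $|\phi(s)|\le L|s|^{-r-1}$, $r>0$, and has an eventually monotone modulus are studied under the mean integrated squared error. When $|\phi(s)|$ is of exact order $|s|^{-r-1}$, symmetric kernel estimators cannot converge faster than $n^{-(2r+1)/(2r+2)}$. It is shown that this rate is not optimal for densities bounded by $M\exp(-|x|^p)$ with $1<p\le\infty$, where $p=\infty$ stands for compact support. For $L$ and $M$ large enough, the minimax risk is of exact order
$$\left(\frac{(\ln\ln n)^2}{n\,(\ln n)^{1-1/p}}\right)^{\frac{2r+1}{2r+2}}.$$
The reason is that monotonicity of the modulus makes the phase of $\phi$ analytic on long frequency intervals. An estimator that attains the rate without using any parameter of the class is constructed. The gain in the minimax rate disappears if $p=1$ or if monotonicity is dropped.

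**Keywords:** non-parametric density estimation; characteristic function; monotone tails; adaptive estimators; minimax rate of convergence

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with a common density $f$ and characteristic function $\phi(s)=\int e^{isx}f(x)dx$, and write $\phi_n(s)=n^{-1}\sum_j e^{isX_j}$. A kernel estimator with a symmetric kernel has the form
$$\tilde f(x)=\frac1{2\pi}\int\lambda(s)\phi_n(s)e^{-isx}ds, \tag{1}$$
where $\lambda$ is real. Its accuracy is governed by the decay of $|\phi|$.

Politis, Tarassenko and Vasiliev [1] measure smoothness by this decay, and they single out the densities for which $|\phi|$ has monotone tails. When $|\phi(s)|$ is of order $|s|^{-r-1}$, they arrive at the mean square rate $n^{-(2r+1)/(2r+2)}$ for a flat-top estimator with optimal bandwidth; see their Section 6. Monotonicity enters their work as a convenience in the analysis of that bandwidth. We ask whether it carries statistical information: *is a density easier to estimate because $|\phi|$ is monotone?*

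The existing theory suggests that it is not. Watson and Leadbetter [2] found the function $\lambda$ that minimizes the mean integrated squared error (MISE), and under the above decay its risk is again of order $n^{-(2r+1)/(2r+2)}$. The sinc and flat-top kernels attain this order [3,4]. Data-driven choices of $\lambda$ are developed in [5–9], with oracle inequalities in [6,7]. Estimators of the form (1) modify the modulus of $\phi_n$ and keep its phase. Monotonicity, being a condition on the modulus, appears to say nothing about the phase.

For light-tailed densities this appearance is false. A monotone modulus is almost constant on most frequency intervals. On such an interval, an entire function of moderate growth has no nearby zeros, and so its phase is analytic. For a compactly supported density, $\phi$ can then be described on an interval of length about $\ln n$ by about $(\ln\ln n)^2$ binary digits. We show that this reduces the risk by an unbounded factor, and we find the exact order of the resulting minimax risk. To our knowledge, neither the improvement nor the rate has been observed before.

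Several ingredients are borrowed. That a nearly constant modulus restricts zeros and phase is familiar from ultraflat polynomials [10] and from signals of constant amplitude [11]. The squared logarithm in the entropy of analytic functions goes back to Kolmogorov and Tikhomirov [12]. Least squares over finite sets and Fano's method are standard [13,14].

Section 2 defines the classes, and Section 3 bounds the risk of kernel estimators from below. Section 4 treats the phase. The adaptive estimator and its optimality are presented in Section 5. Proofs are collected in Section 6, and Section 7 concludes.

## 2. Problem Set-Up and Basic Assumptions

For bounded $f$, the risk of a real-valued estimator $\tilde f$ with Fourier transform $\tilde\phi$ is
$$\mathcal R(\tilde f,f)=E_f\int(\tilde f-f)^2dx=\frac1\pi\int_0^\infty E_f|\tilde\phi(s)-\phi(s)|^2ds .$$
Let $r>0$, $1\le p\le\infty$, $L,M\ge1$ and $s_0\ge0$. Consider the conditions
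$$f(x)\le M\exp(-|x|^p)\quad\text{for all }x, \tag{2}$$
$$|\phi(s)|\le L|s|^{-r-1}\quad\text{for all }s\neq0, \tag{3}$$
$$|\phi|\ \text{ is non-increasing on }[s_0,\infty). \tag{4}$$
For $p=\infty$, condition (2) means that $f\le M$ and that $f$ vanishes outside $[-1,1]$.

Denote by $\mathcal N$ the class of densities satisfying (2) and (3), and by $\mathcal M$ its subclass satisfying (4). Under (4), the condition $\int|s|^r|\phi(s)|ds<\infty$ used in [1] implies (3) for some $L$.

Throughout, $n\ge16$, $\ell=\ln n$, $\Lambda=\ell^{1-1/p}$, and
$$\kappa_n=\begin{cases}(\ln\ell)^2/\Lambda,&1<p\le\infty,\\ 1,&p=1,\end{cases}\qquad\qquad\rho_n=\left(\frac{\kappa_n}{n}\right)^{\frac{2r+1}{2r+2}}.$$
The norm of $L^2(J)$ is written $\|\cdot\|_J$. The letters $c,C$ denote positive constants that may change from line to line. We write $u\asymp v$ when $c\le u/v\le C$.

## 3. Mean Square Error of Kernel Estimators

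Consider estimators $\tilde f(x)=n^{-1}\sum_jK_j(x-X_j)$, where the $K_j\in L^2$ are real, even and possibly random, with Fourier transforms $\lambda_j$. Let $\Xi$ consist of the estimators of the following two types.

(a) All $K_j$ coincide. The common kernel may depend on the sample, and on $f$, in any way.

(b) Each $K_j$ depends only on the observations other than $X_j$, and the $\lambda_j$ are bounded by a constant.

Type (a) covers every rule for selecting a bandwidth or a symmetric kernel. Type (b) covers the sequential estimator of [1] and its averages over permutations. The following theorem extends the bound of [2], up to a constant, to both types.

**Theorem 1.** *Let $f$ be bounded, and let $s_1\ge0$ be such that $|\phi(2s)|\le1/2$ for $s\ge s_1$. Then every $\tilde f\in\Xi$ satisfies*
$$\mathcal R(\tilde f,f)\ge\frac1{192\pi}\int_{s_1}^\infty\frac{|\phi(s)|^2}{1+n|\phi(s)|^2}\,ds .$$
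*In particular, if $|\phi(s)|\asymp s^{-r-1}$ for large $s$, then $\inf_{\Xi}\mathcal R(\tilde f,f)\ge c\,n^{-(2r+1)/(2r+2)}$.*

## 4. Regularity of the Phase

The next lemma passes from the modulus of $\phi$ to $\phi$ itself.

**Lemma 1.** *Let $f$ satisfy (2) with $p>1$, let $0<\beta<1$, and let $n\ge n_0(p,M,\beta)$. Suppose that, at a real point $t$,*
$$|\phi(t)|\ge\frac1n\qquad\text{and}\qquad\left|\frac{|\phi(s)|^2}{|\phi(t)|^2}-1\right|\le n^{-\beta}\quad\text{for all real } s \text{ with }|s-t|\le\Lambda. \tag{5}$$
*Then, for every $0<W\le\beta\Lambda/32$, there are complex numbers $a_j$ with $|a_j|\le6\ell$ such that*
$$\phi(s)=\exp\Big\{\sum_{j\ge0}a_j\Big(\frac{s-t}{W}\Big)^j\Big\},\qquad|s-t|<W .$$

**Remark 1.** On $|s-t|\le W/2$, a relative accuracy equal to a negative power of $\ell$ requires $O(\ln\ell)$ coefficients with $O(\ln\ell)$ digits each. With $W\asymp\Lambda$, this is $O(\kappa_n)$ digits per unit of frequency. The estimator below pays $O(\kappa_n/n)$ per unit of frequency, where $\phi_n$ pays about $1/n$.

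## 5. Adaptive Estimation of the Functions $f\in\mathcal M$

### 5.1. Construction of the Estimator

Let $\phi^{(1)}$ and $\phi^{(2)}$ be the empirical characteristic functions of the first $\lceil n/2\rceil$ observations and of the remaining ones.

For an interval $I$ with center $t$ and length $W$, and an integer $D\ge1$, let $\mathcal G(I,D)$ consist of the zero function and the functions
$$g(s)=\exp\Big\{\sum_{j=0}^Da_j\Big(\frac{s-t}{W}\Big)^j\Big\},\qquad s\in I,$$
where the real and imaginary parts of each $a_j$ are multiples of $2^{-D}$ in $[-2^D,2^D]$. Note that $\ln|\mathcal G(I,D)|\le CD^2$.

Let $T$ and $W$ run over the powers of two in $[1,2\sqrt n]$ and $[1,\ell]$, respectively, and let $1\le D\le(\ln\ell)^2$. For each triple define a candidate $\hat\phi_{T,W,D}$ on $(0,\infty)$ as follows.

- On $(0,S]$, where $S=T/\ell$, it equals $\phi^{(1)}$.
- On each window $I=(S+(j-1)W,\,S+jW]$, $1\le j\le\lceil T/W\rceil$, it equals a minimizer of $\|g-\phi^{(1)}\|_I$ over $g\in\mathcal G(I,D)$.
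- Beyond the last window it equals zero.

Add to these candidates the functions $\phi^{(1)}\mathbf 1_{(0,T]}$. All candidates vanish outside $J_n=(0,5\sqrt n]$. Let $\hat\phi$ be the candidate closest to $\phi^{(2)}$ in $L^2(J_n)$, with all ties broken in a fixed order, and put
$$\hat f_n(x)=\frac1\pi\,\mathrm{Re}\int_0^\infty\hat\phi(s)e^{-isx}ds. \tag{6}$$
None of $r,p,L,M,s_0$ enters this definition. Both minimization steps are controlled by the following standard inequality; compare [13].

**Lemma 2.** *Let $f\le M$, let $J$ be a bounded interval, and let $\mathcal G\subset L^2(J)$ be finite and non-random. Put $H=\ln(2|\mathcal G|)$. If $\hat g$ minimizes $\|g-\phi_m\|_J$ over $\mathcal G$, then, with an absolute constant $C$,*
$$E_f\|\hat g-\phi\|_J^2\le2\min_{g\in\mathcal G}\|g-\phi\|_J^2+C\Big(\frac{MH}m+\frac{|J|H^2}{m^2}\Big).$$

### 5.2. Upper Bounds for the Risk

**Theorem 2.** *The estimator (6) has the following properties.*

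*1°. If $f\le M$ and $1\le T\le\sqrt n$, then, with $C=C(M)$,*
$$\mathcal R(\hat f_n,f)\le C\Big(\frac{T+\ln\ell}n+\int_T^\infty|\phi|^2ds\Big).$$

*2°. Let $p>1$, $0<\varepsilon<1/2$ and $B\ge1$. There are $C$ and $n_0$, depending only on $p,M,s_0,\varepsilon,B$, such that for $n\ge n_0$ and every $f$ satisfying (2) and (4),*
$$\mathcal R(\hat f_n,f)\le C\Big(\frac{\kappa_nT}n+\int_T^\infty|\phi|^2ds\Big)$$
*whenever $n^\varepsilon\le T\le\sqrt n$ and $|\phi(T/\ell)|^2\le\ell^B/n$.*

**Theorem 3.** *For all $r,p,L,M,s_0$ as in Section 2 and all large $n$,*
$$\sup_{f\in\mathcal M}\mathcal R(\hat f_n,f)\le C\rho_n,\qquad\sup_{f\in\mathcal N}\mathcal R(\hat f_n,f)\le Cn^{-\frac{2r+1}{2r+2}}.$$

Together with Theorem 1, this gives a comparison at each individual density.

**Corollary 1.** *Let $f$ satisfy (2) with $p>1$ and (4), and let $|\phi(s)|\asymp s^{-r-1}$ for large $s$. Then*
$$\frac{\mathcal R(\hat f_n,f)}{\inf_{\tilde f\in\Xi}\mathcal R(\tilde f,f)}=O\Big(\kappa_n^{\frac{2r+1}{2r+2}}\Big)\longrightarrow0 .$$

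**Example 1.** Let $f$ be the beta density with parameters $r+1$ and $\nu>r+2$, or the Weibull density with shape $r+1$. The usual endpoint expansions of Fourier integrals give $|\phi(s)|\asymp s^{-r-1}$ and $\phi'(s)/\phi(s)\sim-(r+1)/s$ as $s\to\infty$. Thus (4) holds for some $s_0$, and Corollary 1 applies with $p=\infty$ and with any $1<p<r+1$, respectively. These densities have isolated singularities, which wavelet methods also exploit [15]. Corollary 1 assumes no such structure.

**Example 2.** Let $|\phi(s)|\asymp s^{-r-1}(\ln s)^{-1-\nu}$ with $\nu>0$, as in Example 1 of [1], and assume (4) and (2) with $p>1$. Apply Theorem 2 with $T^{2r+2}=n/(\kappa_n\ell^{2+2\nu})$. Comparison with Theorem 1 gives the same ratio as in Corollary 1.

### 5.3. Optimality of the Rate

**Theorem 4.** *Let $r>0$ and $1\le p\le\infty$. There are constants $L_0,M_0$ and a characteristic function $\phi_0(s)\asymp(1+|s|)^{-r-1}$ such that the following hold for all $L\ge L_0$, $M\ge M_0$ and $s_0\ge0$. The infima are over all estimators.*

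*1°. For $A\ge1$, let $\mathcal M_{n,A}$ be the set of $f\in\mathcal M$ with $\big||\phi(s)|/\phi_0(s)-1\big|\le n^{-A}$ for all $s$. Then, for large $n$,*
$$\inf_{\tilde f}\sup_{f\in\mathcal M_{n,A}}\mathcal R(\tilde f,f)\ge c\rho_n .$$

*2°. For large $n$, $\ \inf_{\tilde f}\sup_{f\in\mathcal N}\mathcal R(\tilde f,f)\ge c\,n^{-(2r+1)/(2r+2)}$.*

Hence, for large $L$ and $M$, the minimax risk over $\mathcal M$ is of exact order $\rho_n$, and (6) attains it adaptively. The gain over $n^{-(2r+1)/(2r+2)}$ is lost if monotonicity is removed, and also if the tails are only exponential. By 1°, knowing $r$, and even knowing the modulus to any fixed polynomial accuracy, does not improve the worst-case rate.

**Remark 2.** The criterion in [1] is pointwise. By Markov's inequality, for each $f\in\mathcal M$ the mean square error of $\hat f_n(x)$ is at most $C\rho_n/\epsilon$ outside a set of $x$ of measure $\epsilon$.

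At a prescribed point, in contrast, monotonicity does not help. Take $f_0$ and $\chi_h$ from Section 6.6 and $h=n^{-1/(2r+1)}$. For large $L$, $M$ and $n$, both $f_0$ and $(1-h^{r+1})f_0+h^{r+1}\chi_h$ belong to $\mathcal M$. Their chi-square divergence is $O(1/n)$, and their values at zero differ by at least $ch^r$. The two-point bound [14, Chapter 2] shows that the minimax mean square error at zero is at least $cn^{-2r/(2r+1)}$. A flat-top estimator with bandwidth $h$ attains this order under (2) and (3) alone.

## 6. Technical Proofs

### 6.1. Proof of Theorem 1

Fix $s\ge s_1$ and write $\phi(s)=\mu e^{i\alpha}$ with $\mu\ge0$. The variables $\xi_j=\sin(sX_j-\alpha)$ are centered, and $v=E\xi_j^2\ge(1-|\phi(2s)|)/2\ge1/4$. Put $Y=n^{-1}\sum_j\xi_j=\mathrm{Im}(e^{-i\alpha}\phi_n(s))$.

For type (a), $\tilde\phi(s)$ is a real multiple of $\phi_n(s)$. Hence $|\tilde\phi(s)-\phi(s)|\ge\mu|Y|/|\phi_n(s)|$, with $0/0=0$. Since $EY^2\ge1/(4n)$ and $EY^4\le3/n^2$, Hölder's inequality gives $(E|Y|)^2\ge(EY^2)^3/EY^4\ge1/(192n)$. By the Cauchy–Schwarz inequality,
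$$E|\tilde\phi(s)-\phi(s)|^2\ge\frac{\mu^2(E|Y|)^2}{E|\phi_n(s)|^2}\ge\frac{\mu^2}{192(1+n\mu^2)}.$$

For type (b), put $\bar\lambda=n^{-1}\sum_jE\lambda_j(s)$. The real part of $e^{-i\alpha}(\tilde\phi(s)-\phi(s))$ has mean $(\bar\lambda-1)\mu$, and its imaginary part is $U=n^{-1}\sum_j\lambda_j(s)\xi_j$. For $k\ne j$, the variable $\xi_j$ is independent of $(\lambda_j(s),\xi_k)$. Therefore $E(UY)=\bar\lambda v/n$, and $EU^2\ge\bar\lambda^2v/n$. It follows that
$$E|\tilde\phi(s)-\phi(s)|^2\ge(1-\bar\lambda)^2\mu^2+\frac{\bar\lambda^2}{4n}\ge\frac{\mu^2}{1+4n\mu^2}.$$

Integration over $s\ge s_1$ proves the first assertion. For the second, integrate over $s\ge n^{1/(2r+2)}$.

### 6.2. Proof of Lemma 1

By (2), $\phi$ is entire. Let $|\mathrm{Im}\,z|\le\Lambda$. If $p=\infty$, then $|\phi(z)|\le e^\Lambda=n$. If $p<\infty$ and $q=p/(p-1)$, then $\Lambda|x|\le|x|^p/p+\ell/q$, so that $|\phi(z)|\le Mn^{1/q}\int e^{-|x|^p/q}dx$. In both cases $|\phi(z)|\le n^2$ for large $n$.

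Consider the entire function
$$F(z)=\frac{\phi(z)\phi(-z)}{|\phi(t)|^2}-1 .$$
In the disc $|z-t|\le\Lambda$ we have $|F|\le n^7$. On its real diameter, (5) gives $|F|\le n^{-\beta}$.

Put $\zeta=(z-t)/\Lambda$. In either half-disc, the harmonic measure of the semicircle at $z$ equals
$$h(z)=\frac2\pi\Big|\arg\frac{1+\zeta}{1-\zeta}\Big|\le\frac4\pi\arcsin|\zeta|\le2|\zeta| .$$
The maximum principle for the subharmonic function $\ln|F|$ yields
$$\ln|F(z)|\le-\beta\ell\,(1-h(z))+7\ell\,h(z)\le\ell\,(-\beta+16|\zeta|).$$
Thus $|F|<1$, and consequently $\phi\ne0$, in the disc $|z-t|\le\beta\Lambda/32$.

Let $u$ be an analytic logarithm of $\phi$ in this disc with $|\mathrm{Im}\,u(t)|\le\pi$. Then $\mathrm{Re}\,u\le2\ell$ and $\mathrm{Re}\,u(t)\ge-\ell$. Carathéodory's inequality states that if $\sum_ja_jw^j$ has real part at most $Q$ in $|w|<1$, then $|a_j|\le2(Q-\mathrm{Re}\,a_0)$ for $j\ge1$. Applied to $u(t+Ww)$, it gives $|a_j|\le6\ell$ for $j\ge1$. Finally, $|a_0|\le\ell+\pi\le6\ell$.

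### 6.3. Proof of Lemma 2

Let $g_*$ minimize $\|g-\phi\|_J$ over $\mathcal G$, and put $a=\|\hat g-\phi\|_J$ and $b=\|g_*-\phi\|_J$. Let $Z$ be the maximum of $|\mathrm{Re}\langle u,\phi_m-\phi\rangle|$ over the unit vectors $u=(g-g_*)/\|g-g_*\|_J$, $g\ne g_*$. By the definition of $\hat g$,
$$a^2-b^2\le2\,\mathrm{Re}\langle\hat g-g_*,\phi_m-\phi\rangle\le2(a+b)Z .$$
Hence $a\le b+2Z$ and $a^2\le2b^2+8Z^2$.

For fixed $u$, the quantity $\mathrm{Re}\langle u,\phi_m-\phi\rangle$ is a centered average of the variables $\mathrm{Re}\int_J\overline{u(s)}e^{isX_j}ds$. They are bounded by $|J|^{1/2}$, and their second moment is at most $2\pi M$ by Plancherel's identity. Bernstein's inequality and the union bound give
$$P\Big(Z>\sqrt{4\pi M(H+y)/m}+|J|^{1/2}(H+y)/m\Big)\le e^{-y},\qquad y>0 .$$
Integration in $y$ completes the proof.

### 6.4. Proof of Theorem 2

The logarithm of the number of candidates is at most $C\ln\ell$. Apply Lemma 2 on $J_n$, conditionally on the first half of the sample. For each fixed candidate $\phi^*$ we obtain
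$$\pi\mathcal R(\hat f_n,f)\le2E_f\|\phi^*-\phi\|_{(0,\infty)}^2+\frac{C\ln\ell}n. \tag{7}$$
We may round $T$ up to a power of two; in 2° the bound on $|\phi(T/\ell)|$ is preserved by (4). Assertion 1° follows by taking $\phi^*=\phi^{(1)}\mathbf 1_{(0,T]}$, since $E|\phi^{(1)}(s)-\phi(s)|^2\le2/n$.

To prove 2°, let $\beta=\varepsilon/2$. Choose a power of two $W\in(\beta\Lambda/64,\beta\Lambda/32]$, and let $D$ be the least integer with $2^D\ge16\,\ell^{B/2+2}$. These values are admissible for large $n$, and $D\le C\ln\ell$. Also $S-\Lambda\ge s_0$ for large $n$, and $|\phi|^2\le\ell^B/n$ on $[S,\infty)$.

Put $e_I=\min_{g\in\mathcal G(I,D)}\|g-\phi\|_I^2$. There are at most $CT/\Lambda$ windows, so Lemma 2 gives
$$E_f\|\hat\phi_{T,W,D}-\phi\|_{(0,\infty)}^2\le\frac{2T}{\ell n}+C\frac{TD^2}{\Lambda n}+2\sum_Ie_I+\int_T^\infty|\phi|^2ds. \tag{8}$$
The first two terms are at most $C\kappa_nT/n$. To bound $\sum_Ie_I$, divide the windows into three groups according to their centers $t$.

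*(i) Windows with $|\phi(t-\Lambda)|\le2/n$.* The choice $g=0$ gives $e_I\le4W/n^2\le1/n$.

*(ii) Other windows with $|\phi(t+\Lambda)|^2\ge(1-n^{-\beta}/2)|\phi(t-\Lambda)|^2$.* By monotonicity, (5) holds. Truncate the series of Lemma 1 at degree $D$ and round its coefficients to the grid, which is possible because $6\ell\le2^D$. On $I$ the exponent changes by at most $(6\ell+2)2^{-D}\le8\ell2^{-D}\le1$. The resulting $g\in\mathcal G(I,D)$ therefore satisfies
$$|g-\phi|\le16\,\ell\,2^{-D}|\phi|\le\frac1{\ell\sqrt n}\quad\text{on }I .$$
Again $e_I\le1/n$.

*(iii) The remaining windows.* The function $v(s)=\ln\max(|\phi(s)|^2,n^{-2})$ is non-increasing on $[s_0,\infty)$, with values in $[-2\ell,0]$. For each of these windows, $v(t-\Lambda)-v(t+\Lambda)\ge n^{-\beta}/2$. A point belongs to at most $3\ell$ of the intervals $[t-\Lambda,t+\Lambda]$, so there are at most $12\ell^2n^\beta$ such windows. For each of them, $g=0$ gives $e_I\le\ell^{B+1}/n$.

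Since $T\ge n^{2\beta}$, we conclude that
$$\sum_Ie_I\le\frac{CT}{\Lambda n}+\frac{12\,\ell^{B+3}n^\beta}{n}\le\frac{C\kappa_nT}{n}$$
for large $n$. Assertion 2° now follows from (7) and (8).

### 6.5. Proof of Theorem 3

By (3), $\int_T^\infty|\phi|^2ds\le L^2T^{-2r-1}$. The bound over $\mathcal N$, and hence the bound over $\mathcal M$ for $p=1$, follows from part 1° of Theorem 2 with $T=n^{1/(2r+2)}$.

For $p>1$, take $T=(n/\kappa_n)^{1/(2r+2)}$. For large $n$ we have $n^{1/(2r+3)}\le T\le\sqrt n$ and $n|\phi(T/\ell)|^2\le L^2\ell^{2r+2}\kappa_n\le\ell^{2r+3}$. Part 2° applies, and both of its terms are $O(\rho_n)$.

### 6.6. Proof of Theorem 4

We multiply the slowly decaying part of a fixed characteristic function by a Taylor polynomial of $e^{i\psi}$, where $\psi$ is real and band-limited. Using a polynomial controls the support of the perturbation, and its high degree leaves the modulus almost unchanged. Steps 1–6 prove 1°.

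**Step 1. The reference density.** We first need an even $C^\infty$ density $\chi$, positive exactly on $(-1,1)$, whose Fourier transform $\hat\chi$ is positive and decreasing on $[0,\infty)$. The classical dimension walk [16, Chapter 9] provides one. Let $\omega_0\ge0$ be a smooth radial function on $\mathbb R^3$, positive exactly on the open ball of radius $1/2$, and let $\chi(x)$ be proportional to $(\omega_0*\omega_0)(x,0,0)$. Then $\hat\chi(s)$ is proportional to $\int_{|s|}^\infty\hat\omega_0(u)^2u\,du$, as required.

Write $\chi_t(x)=t^{-1}\chi(x/t)$ and define
$$f_1=(r+1)\int_0^1\chi_{t/4}\,t^rdt,\qquad f_2=\sum_{m\ge1}\pi_m\chi_m,\qquad f_0=\frac{f_1+f_2}2 .$$
Here the weights $\pi_m$ sum to one and are proportional to $e^{-m^p}$. For $p=\infty$, take $f_2=\chi$. Let $\phi_1,\phi_2,\phi_0$ be the corresponding characteristic functions. They are even, positive, and decreasing on $[0,\infty)$.

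The density $f_1$ is bounded and supported in $[-1/4,1/4]$. For $s>0$,
$$\phi_1^{(j)}(s)=(r+1)4^{-j}s^{-r-1-j}\int_0^s\hat\chi^{(j)}(u/4)\,u^{r+j}du .$$
Since $\hat\chi''(0)<0$, it follows that for $s>0$
$$\phi_1(s)\asymp(1+s)^{-r-1},\qquad-\phi_1'(s)\asymp s(1+s)^{-r-3},\qquad|\phi_1''(s)|\le C(1+s)^{-r-3}. \tag{9}$$
The function $\phi_2$ and its derivatives decay faster than any power. Thus $\phi_0(s)\asymp(1+|s|)^{-r-1}$.

The density $f_0$ satisfies (2) with some constant, and $f_0\ge c$ on $[-1/2,1/2]$. For $p<\infty$, the term of $f_2$ with index $2m$ shows that
$$f_0(x)\ge c\exp\{-(3m)^p\}\qquad\text{for }|x|\le m,\quad m=1,2,\dots \tag{10}$$

**Step 2. The phases.** Fix a real odd Schwartz function $\theta$, with spectrum in some interval $[-\sigma,\sigma]$, and a number $t_0\in(0,1/2)$ such that
$$\theta'(t)\ge1,\qquad\sum_{j\ne0}|\theta'(t+j)|\le\frac12\qquad\text{for }0\le t\le t_0. \tag{11}$$
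One can take $\theta(x)=\sigma^{-1}\theta_0(\sigma x)$ with $\sigma$ large, where $\theta_0$ is a real odd Schwartz function with spectrum in $[-1,1]$ and $\theta_0'(0)=2$.

Put $a=(2r+3)(A+1)$ and $b=3(A+3)$. Define
$$\delta=\begin{cases}\gamma\ln\ell/\Lambda,&p>1,\\ \gamma,&p=1,\end{cases}\qquad R=\delta^{-1/2},\qquad k=\Big\lceil\frac{b\ell}{\ln\ell}\Big\rceil,$$
$$N=\big\lceil C_*\delta\,(n/\kappa_n)^{1/(2r+2)}\big\rceil,\qquad T=N/\delta .$$
The constant $\gamma$ is chosen small first, then $C_*$ large, and then $n$ large. The constants $c,C$ below do not depend on $C_*$. We may assume that $\delta$ is smaller than any given absolute constant. Moreover, $1/\delta\le\ell/\gamma$, $\delta\ln(1/\delta)\asymp\kappa_n$ and $n^{1/(2r+3)}\le T\le n$.

For $\omega=(\omega_{N+1},\dots,\omega_{2N})\in[-1,1]^N$, let
$$\psi_\omega(s)=R\sum_{j=N+1}^{2N}\omega_j\{\theta(\delta s-j)+\theta(\delta s+j)\}.$$
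This function is real and odd, and its spectrum lies in $[-\sigma\delta,\sigma\delta]$. For an absolute constant $C_0\ge1$ we have $|\psi_\omega^{(j)}|\le C_0R\delta^j$, $j=0,1,2$. Put $\Gamma=C_0R$.

Let $w(s)=1$ on $\mathcal B=\{T/2\le|s|\le3T\}$, and $w(s)=(T+|s|)^{-a}$ elsewhere. Outside $\mathcal B$, all arguments $\delta s\pm j$ exceed $\delta(T+|s|)/4$ in absolute value. The rapid decay of $\theta$ then gives $|\psi_\omega^{(j)}|\le w$ outside $\mathcal B$, for $j\le2$ and large $n$. Consequently,
$$|\psi_\omega|\le\Gamma w,\qquad|\psi_\omega'|,\,|\psi_\omega''|\le C_0w,\qquad\int\phi_1w\le CT^{-r},\qquad\int\phi_1^2w^2\le CT^{-2r-1}. \tag{12}$$

Let $P_j(y)=\sum_{\nu=0}^j(iy)^\nu/\nu!$ and $e_j(y)=e^{iy}-P_j(y)$. For real $y$, we have $|e_j(y)|\le|y|^{j+1}/(j+1)!$ and $e_j'=ie_{j-1}$. Since $\Gamma\le C\ell^{1/2}\le k$, the inequality $j!\ge(j/e)^j$ gives
$$|e_k^{(j)}(\psi_\omega)|\le\eta w\quad(j=0,1,2),\qquad\text{where }\ \eta=\frac{\Gamma^{k-1}}{(k-1)!}\le n^{-b/3}. \tag{13}$$

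From now on $\omega\in[0,1]^N$. Define
$$Q_\omega=P_k(\psi_\omega),\qquad\phi_\omega=\frac{\phi_1Q_\omega+\phi_2}2 .$$
Let $d_\omega$ be the inverse Fourier transform of $\phi_1(Q_\omega-1)/2$, and put $f_\omega=f_0+d_\omega$. Since $\psi_\omega$ is real and odd, $d_\omega$ is real and has integral zero.

**Step 3. The functions $f_\omega$ are densities.** We show that, for large $n$,
$$|d_\omega|\le\frac{f_0}2,\qquad\int\frac{d_\omega^2}{f_0}\le CT^{-2r-1}. \tag{14}$$
By (13), $|Q_\omega-1|\le\min(2,|\psi_\omega|)+\eta w\le3w$. Hence (12) gives $\sup|d_\omega|\le CT^{-r}$ and $\int d_\omega^2\le CT^{-2r-1}$.

The inverse transform of $\phi_1(P_j(\psi_\omega)-1)$ vanishes for $|x|>1/4+j\sigma\delta$. If $p=\infty$, then $k\sigma\delta\le2b\sigma\gamma\le1/4$ for small $\gamma$. Thus $d_\omega$ is supported where $f_0\ge c$, and (14) follows.

Let $p<\infty$. The same bounds and (10) take care of $|x|\le1$. It remains to treat the shells $m<|x|\le m+1$ with integer $1\le m<1/4+k\sigma\delta$.

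Put $j=\lfloor m/(2\sigma\delta)\rfloor$. Then $j<k$ and $1/4+j\sigma\delta<m$. On the shell, $d_\omega$ therefore coincides with the inverse transform of $\phi_1\{P_k(\psi_\omega)-P_j(\psi_\omega)\}/2$. For small $\delta$ we have $e\Gamma/(j+1)\le2e\sigma C_0\delta^{1/2}\le\delta^{1/4}$, and so
$$|P_k(\psi_\omega)-P_j(\psi_\omega)|\le2w\frac{\Gamma^{j+1}}{(j+1)!}\le2w\exp\Big\{-\frac{m\ln(1/\delta)}{8\sigma\delta}\Big\}.$$
For small $\gamma$ and large $n$, all the relevant $m$ satisfy
$$\frac{\ln(1/\delta)}{8\sigma\delta}\ge6^pm^{p-1}.$$
For $p=1$ this is immediate. For $p>1$, the left side is asymptotic to $(1-1/p)\Lambda/(8\sigma\gamma)$. The right side is at most $6^p(3b\sigma\gamma)^{p-1}\Lambda$, because $m\le3b\sigma\gamma\ell^{1/p}$.

It follows from (12) that, on the shell,
$$|d_\omega|\le CT^{-r}e^{-(6m)^p},\qquad\int_{m<|x|\le m+1}d_\omega^2\le CT^{-2r-1}e^{-2(6m)^p}.$$
By (10), $f_0\ge ce^{-(6m)^p}$ there. Summation over $m$ proves (14). In particular, $f_\omega$ is a density and $f_\omega\le3f_0/2$.

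**Step 4. The modulus is monotone.** Consider the even function
$$G=4|\phi_\omega|^2-4\phi_0^2=\phi_1^2(|Q_\omega|^2-1)+2\phi_1\phi_2(\mathrm{Re}\,Q_\omega-1).$$
We have
$$|Q_\omega|^2-1=|e_k(\psi_\omega)|^2-2\,\mathrm{Re}\{e^{-i\psi_\omega}e_k(\psi_\omega)\}.$$
By (12) and (13), this function and its first two derivatives are bounded by $C\eta w$. Similarly, $Q_\omega-1$ and its first two derivatives are bounded by $Cw$.

The definition of $w$ gives $w(s)\le16T^2(1+|s|)^{-2}$ and $(1+|s|)^{-a}w(s)\le CT^{-a}$. Using (9) and the rapid decay of $\phi_2$, we obtain, for $j=0,1,2$,
$$|G^{(j)}(s)|\le C(\eta T^2+T^{-a})(1+|s|)^{-2r-4}\le Cn^{-A-1}(1+|s|)^{-2r-4}. \tag{15}$$
The case $j=0$ shows that $\big||\phi_\omega|/\phi_0-1\big|\le n^{-A}$ for large $n$.

Since $G'(0)=0$, the cases $j=1,2$ give $|G'(s)|\le Cn^{-A-1}s(1+s)^{-2r-4}$ for $s\ge0$. On the other hand, by (9),
$$-(4\phi_0^2)'(s)\ge-2\phi_1(s)\phi_1'(s)\ge c\,s(1+s)^{-2r-4}.$$
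Hence $|\phi_\omega|$ decreases on all of $[0,\infty)$. We conclude that $f_\omega\in\mathcal M_{n,A}$, with $L_0$ and $M_0$ depending only on $r$ and $p$.

**Step 5. Many phases are separated modulo $2\pi$.** For $\omega,\omega'\in[0,1]^N$ put
$$\Delta(x)=\psi_\omega(x/\delta)-\psi_{\omega'}(x/\delta),\qquad x\in\mathcal I=[N,2N+1].$$
Then $|\Delta''|\le C_0R$. Let $\lambda=R^{3/4}$. Call $\omega$ and $\omega'$ *close* if the set $\{x\in\mathcal I:|\Delta'(x)|>\lambda\}$ has measure less than $t_0N/4$.

We first bound the volume of the set of $\omega$ close to a given $\omega'$. Fix $t\in[0,t_0]$, a set $\mathcal J$ of $\lceil N/2\rceil$ indices, and the coordinates of $\omega$ outside $\mathcal J$. The vector $(\Delta'(j+t))_{j\in\mathcal J}$ is an affine function of $\omega_{\mathcal J}$. Its linear part is $R$ times the matrix
$$\big(\theta'(t+j-j')+\theta'(t+j+j')\big)_{j,j'\in\mathcal J}.$$
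This matrix is $\theta'(t)$ times the identity plus a matrix whose absolute row sums are at most $1/2$, by (11). The set of $\omega_{\mathcal J}$ for which $|\Delta'(j+t)|\le\lambda$ for all $j\in\mathcal J$ thus has diameter at most $4\lambda/R=4R^{-1/4}$ in the maximum norm.

Summing over $\mathcal J$, we find that the set of $\omega$ for which $|\Delta'(j+t)|\le\lambda$ for at least $N/2$ indices $j\in\{N+1,\dots,2N\}$ has volume at most
$$2^N(4R^{-1/4})^{N/2}=(4R^{-1/8})^N .$$
If $\omega$ is close to $\omega'$, then by Markov's inequality it lies in this set for a set of $t\in[0,t_0]$ of measure at least $t_0/2$. By Fubini's theorem, the points close to $\omega'$ have volume at most $2(4R^{-1/8})^N$. This is at most $R^{-N/16}$ when $R$ is large.

Greedy selection now gives a finite set $\Omega\subset[0,1]^N$, no two points of which are close, with
$$\ln|\Omega|\ge\frac{N\ln R}{16}=\frac{T\delta\ln(1/\delta)}{32}\ge cT\kappa_n. \tag{16}$$

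Take distinct $\omega,\omega'\in\Omega$, and let $V=\Delta'^2/(\Delta'^2+\lambda^2)$. The function $y/(y^2+\lambda^2)$ is bounded by $1/(2\lambda)$, and its derivative by $\lambda^{-2}$. Integration by parts gives
$$\Big|\int_{\mathcal I}V\cos\Delta\Big|=\Big|\int_{\mathcal I}\frac{\Delta'}{\Delta'^2+\lambda^2}(\sin\Delta)'\Big|\le\frac1\lambda+\frac{(N+1)C_0R}{\lambda^2}\le3C_0NR^{-1/2}.$$
Since $0\le V\le1$, and $V\ge1/2$ where $|\Delta'|>\lambda$, we get for large $R$
$$\int_{\mathcal I}(1-\cos\Delta)\ge\int_{\mathcal I}V(1-\cos\Delta)\ge\frac{t_0N}8-3C_0NR^{-1/2}\ge\frac{t_0N}{16}.$$
By (13), $|Q_\omega-Q_{\omega'}|^2\ge1-\cos(\psi_\omega-\psi_{\omega'})-4\eta^2$. Returning to the variable $s=x/\delta$ and using (9), we obtain
$$\int(f_\omega-f_{\omega'})^2dx\ge\frac1{8\pi}\int_T^{3T}\phi_1^2\,|Q_\omega-Q_{\omega'}|^2ds\ge cT^{-2r-1}. \tag{17}$$

**Step 6. Conclusion.** By (14), the Kullback–Leibler divergence of the sample law under $f_\omega$ from that under $f_0$ is at most
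$$CnT^{-2r-1}\le CC_*^{-2r-2}T\kappa_n .$$
By (16), this is at most $\frac14\ln|\Omega|$ once $C_*$ is large. Fano's inequality [14, Chapter 2] shows that every rule for identifying a uniformly distributed $\omega\in\Omega$ errs with probability at least $3/4-\ln2/\ln|\Omega|\ge1/2$. In view of (17), every estimator has risk at least $cT^{-2r-1}$ at some $f_\omega$. Since $T\sim C_*(n/\kappa_n)^{1/(2r+2)}$, assertion 1° is proved.

For 2°, use the reference density for $p=\infty$. Take $k=1$, let $\delta$ be a small absolute constant, and replace $\kappa_n$ by $1$. Then $Q_\omega=1+i\psi_\omega$, so that $|Q_\omega-1|\le\Gamma w$ with $\Gamma$ constant, and $d_\omega$ is supported in $[-1/2,1/2]$. Thus (12) gives (14) directly.

Also $|\phi_\omega|\le(1+\Gamma)\phi_0$, and hence $f_\omega\in\mathcal N$ for every $p$, after enlarging $L_0$ and $M_0$. Step 4 is not needed. Steps 5 and 6 apply with the inequality
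$$|Q_\omega-Q_{\omega'}|^2=(\psi_\omega-\psi_{\omega'})^2\ge1-\cos(\psi_\omega-\psi_{\omega'})$$
in place of the one derived from (13). This proves 2°.

## 7. Conclusions

For densities bounded by $M\exp(-|x|^p)$ with $p>1$, monotonicity of $|\phi|$ restricts the phase enough to change the minimax rate for the MISE. Under polynomial decay of $|\phi|$, the new rate was determined up to constants and attained adaptively. Symmetric kernel estimators miss it at every density in the class whose decay is of exact order $|s|^{-r-1}$, however the kernel is chosen.

The results are asymptotic. The factor $\kappa_n$ decreases slowly, and no advantage at moderate sample sizes is claimed. The estimator (6) examines $n^{1/2+o(1)}$ functions in total, and a practical version would need a faster way of fitting the local phase. The exact constant in the minimax risk and the extension to weakly dependent observations remain open.
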